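\documentclass[journal]{IEEEtran}

\usepackage{cite,amssymb,amsmath}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secsasm}[secthm]{Standing Assumption}

\newcommand{\bE}{{\mathbb E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bS}{{\mathbb S}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks[4]
\def\red{\hfill $\lhd$}

\begin{document}
\title{The Gap Between Moment Incremental Stability and Riemannian Contraction of Discrete-time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how accurately Riemannian contraction metrics detect uniform incremental exponential stability (UIES) in the $p$th moment, $1\le p<\infty$. The systems evolve on $\bR^n$ in discrete time, are driven by general stochastic processes, and are locally Lipschitz and almost surely differentiable at each state. Distance is measured by any continuous Riemannian metric, and the contraction metric may depend on the past of the process. We prove that the best certifiable rate exceeds the true rate by a factor of at most $\min\{n,\nu\}^{|1/2-1/p|}$, where $\nu$ is the growth rate of the number of preimages of a state. Hence a Riemannian condition is necessary and sufficient for all such systems if $p=2$, and for all $p$ if the dynamics are injective. Given $n$ and an integer bound on $\nu$, the factor is optimal for $p\le2$ and optimal within $\sqrt2$ for $p>2$. Given only $n$, the factor $n^{|1/2-1/p|}$ is optimal for all $p$.
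\end{abstract}

\section{Introduction}
Contraction theory \cite{LS:98} deduces the convergence of trajectories to one another from a pointwise inequality for the Jacobian of the dynamics. The unknown in this inequality can be a general Finsler structure \cite{FS:14}, but it is usually taken to be a Riemannian metric, since one then has only a matrix-valued function to find. For smooth deterministic systems in discrete time, nothing is lost by this choice: uniform incremental exponential stability (UIES) in the Euclidean distance is equivalent to the existence of a uniformly bounded contraction metric \cite{TRK:18}.

For systems with random parameters, less is known. Sufficient conditions based on local Lipschitz constants of i.i.d. maps are given in \cite{Steinsaltz:99}. For general processes, Kawano and Hosoe \cite{KH:21} have introduced a matrix inequality that is sufficient for UIES in the first moment with respect to a Riemannian distance. They have also shown that it characterizes UIES in the second moment when the distance is Euclidean. In continuous time, Koo, Lee, and Shim \cite{KLS:26} have recently characterized $L^p$-contraction in a given Finsler distance by a differential inequality, and Wu \cite{Wu:26} has derived differential conditions for Wasserstein contraction, also on manifolds. The latter results test a given candidate. They do not tell whether a system that is UIES in the $p$th moment admits a \emph{Riemannian} contraction metric.

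In this paper, we answer this question for discrete-time systems that are locally Lipschitz and almost surely differentiable at each state. Let $\lambda_p$ be the true convergence rate in the $p$th moment with respect to a continuous Riemannian metric on $\bR^n$. Let $\mu_p$ be the best rate certified in one step by a uniformly equivalent Riemannian metric, which may depend on the time, the state, and the past parameters. Our first main result is
\begin{align*}
\lambda_p\le\mu_p\le\min\{n,\nu\}^{|1/2-1/p|}\lambda_p,\quad 1\le p<\infty,
\end{align*}
where $\nu$ is the exponential growth rate of the number of preimages of a state. For $p=2$, this strengthens both theorems of \cite{KH:21} for our class of systems: their Riemannian condition yields the second moment instead of the first, and it is also necessary. For injective dynamics, such as sampled flows of smooth differential equations, we obtain a necessary and sufficient condition for every $p$. Our second main result shows that the factor is optimal in the cases listed in the abstract. In particular, if $n\ge2$, then $p=2$ is the only exponent for which a Riemannian converse theorem holds for all smooth systems.

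The closest analogues concern linear systems under arbitrary switching. There, a common quadratic Lyapunov function overestimates the joint spectral radius by at most the square root of the dimension \cite{AS:98} or of the number of modes \cite{BN:05}, and an entropy-based bound is given in \cite{LPJ:19}. That loss disappears if the function may remember past modes \cite{LD:06,AJPR:14}. Our metrics have unlimited memory of the parameters, so the loss found here has a different cause. A noninjective nonlinear system can reach one state along many trajectories under the same parameters, and a single ellipsoid has to serve all of them. The part of our bound involving $n$ is an application of a theorem of Lewis \cite{Lewis:78}. Most of the work lies in the part involving $\nu$ and in the matching examples.

Section~\ref{Rev:sec} recalls the conditions of \cite{KH:21}, and Section~\ref{PF:sec} defines the quantities to be compared. The main results are stated in Section~\ref{ISC:sec}, specialized to Markov processes in Section~\ref{App:sec}, and illustrated in Section~\ref{Ex:sec}. Section~\ref{Con:sec} concludes the paper. The proofs are collected in the Appendices.

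{\it Notation}
The set of symmetric positive definite $n\times n$ matrices is $\bS_{\succ0}^{n\times n}$, and $\preceq$ is the semidefinite order. We write $|v|$ for the Euclidean norm, $\|v\|_{\ell^p}$ for the $\ell^p$ norm, $|v|_P:=(v^\top Pv)^{1/2}$, and $\|A\|$ for the spectral norm. The $i$th coordinate of $v$ is $v^{(i)}$, the standard basis is $e_1,\dots,e_n$, and $\one:=e_1+\dots+e_n$. For a given $p$, we set
\begin{align*}
r:=p/2,\qquad \alpha:=|1/2-1/p|.
\end{align*}
The infimum of the empty set is $\infty$.

\section{Review of Quadratic Contraction Conditions}\label{Rev:sec}
Consider the system
\begin{align}
x_{k+1}=f_k(x_k,\xi_k),\quad k\in\bZ, \label{sys}
\end{align}
where $f_k:\bR^n\times\bR^m\to\bR^n$ and $\xi=(\xi_k)_{k\in\bZ}$ is a stochastic process. The unknown in \cite{KH:21} is a matrix-valued function $Q$ of the time, the state, and the future parameters. It enters their conditions only through
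\begin{align}
P_k(x):=\bE[Q(k,x,\xi_k,\xi_{k+1},\dots)\mid \xi_{k-1},\xi_{k-2},\dots], \label{KHform}
\end{align}
which depends on the past parameters. With $A=\partial f_k(x,\xi_k)/\partial x$ and a reference metric $\hat P$ of class $C^1$, the conditions ask for $c_1,c_2>0$ and $\lambda\in(0,1)$ such that
\begin{align}
&c_1^2\hat P(x)\preceq P_k(x)\preceq c_2^2\hat P(x), \label{KH1}\\
&\bE[A^\top P_{k+1}(f_k(x,\xi_k))A\mid \xi_{k-1},\dots]\preceq\lambda^2P_k(x) \label{KH2}
\end{align}
for all times, states, and pasts. According to \cite[Theorem~4.1]{KH:21}, they imply UIES in the first moment for the distance induced by $\hat P$. According to \cite[Theorem~4.3]{KH:21}, when $\hat P=I$, their feasibility is equivalent to UIES in the second moment. Our goal is a converse theory for all $\hat P$ and all $p\ge1$.

\section{Problem Formulations}\label{PF:sec}
We describe $\xi$ by its conditional laws. For each $k$, let $\Xi_k$ be a nonempty Borel set of histories $h=(\dots,\xi_{k-2},\xi_{k-1})$, and let the Borel kernel $\Pi_k(d\eta|h)$ be the law of $\xi_k$ given $h\in\Xi_k$. We require $(h,\eta)\in\Xi_{k+1}$ for $\Pi_k(\cdot|h)$-almost every $\eta$. Every process has such a description. The set of initial conditions is
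\begin{align*}
\cZ:=\{z=(k,x,h): k\in\bZ,\ x\in\bR^n,\ h\in\Xi_k\}.
\end{align*}
When $\xi_k=\eta$, the successor of $z$ is
\begin{align*}
z^+:=(k+1,x^+,(h,\eta)),\qquad x^+:=f_k(x,\eta).
\end{align*}
Only values $\eta$ with $z^+\in\cZ$ are considered below. The successive points $z_0=z,z_1,z_2,\dots$ form a Markov chain on $\cZ$, whose expectation is denoted by $\bE_z$.

\begin{secsasm}\label{f:asm}
Each $f_k$ is Borel, and $f_k(\cdot,\eta)$ is locally Lipschitz for every $\eta$. For every $(k,x,h)\in\cZ$, the map $f_k(\cdot,\eta)$ is differentiable at $x$ for $\Pi_k(\cdot|h)$-almost every $\eta$.
\red
\end{secsasm}

This covers all Borel $f_k$ of class $C^1$ in $x$. We write $A=A(z,\eta):=\partial f_k(x,\eta)/\partial x$, with $A:=0$ where the derivative does not exist. The transition matrices of the variational system are $\Phi_0:=I$ and $\Phi_{j+1}:=A(z_j,\xi_{k+j})\Phi_j$.

Throughout, $\hat P:\bR^n\to\bS_{\succ0}^{n\times n}$ is continuous, and $d(x',x'')$ is the infimum of $\int_0^1|\dot\gamma(t)|_{\hat P(\gamma(t))}dt$ over Lipschitz paths $\gamma$ from $x'$ to $x''$. We assume neither completeness of $d$ nor uniform bounds on $\hat P$.

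\begin{secdefn}
The \emph{$p$th moment rate} $\lambda_p$ is the infimum of all $\lambda>0$ for which there is $K>0$ such that
\begin{align}
\bE[d^p(x'_{k+j},x''_{k+j})\mid h]\le K^p\lambda^{pj}d^p(x'_k,x''_k) \label{UIES}
\end{align}
for all $k\in\bZ$, $j\ge0$, $h\in\Xi_k$, and $x'_k,x''_k\in\bR^n$. Here, both solutions are driven by the same parameters. The system is \emph{UIES in the $p$th moment} if $\lambda_p<1$.
\red
\end{secdefn}

This is the stability notion of \cite{KH:21}. We compare it with the following certificate.

\begin{secdefn}\label{metric:def}
A Borel map $P:\cZ\to\bS_{\succ0}^{n\times n}$ is a \emph{$p$-contraction metric with rate $\lambda>0$} if there are $c_1,c_2>0$ such that
\begin{align}
&c_1^2\hat P(x)\preceq P(z)\preceq c_2^2\hat P(x), \label{bd}\\
&\bE_z\big[|Av|^p_{P(z^+)}\big]\le\lambda^p|v|^p_{P(z)} \label{con}
\end{align}
for all $z=(k,x,h)\in\cZ$ and $v\in\bR^n$. The infimum of the rates of all such metrics is denoted by $\mu_p$.
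\red
\end{secdefn}

Thus \eqref{KH1} and \eqref{KH2} say that \eqref{KHform} is a $2$-contraction metric.

Finally, we measure the failure of injectivity. Write $z\to z'$ if $z,z'\in\cZ$ and $z'=z^+$ for some $\eta$. This $\eta$ is the last entry of the history in $z'$. Let $N_j(z')$ be the number of chains $z_0\to\dots\to z_j=z'$, and let $N_j:=\sup_{z'}N_j(z')$. Since $z'$ records the parameters, $N_j(z')$ counts preimages of one state under one $j$-step solution map. Clearly, $N_0=1$ and $1\le N_{i+j}\le N_iN_j$.

\begin{secdefn}
The \emph{preimage growth rate} is $\nu:=\lim_{j\to\infty}N_j^{1/j}$ if $N_1<\infty$, and $\nu:=\infty$ otherwise.
\red
\end{secdefn}

If every $f_k(\cdot,\eta)$ is at most $N$-to-one, then $\nu\le N$. In particular, $\nu=1$ for injective dynamics, even if the Jacobians are singular or unbounded.

\begin{secrem}
The standing assumption of \cite{KH:21} is worded more broadly than ours, admitting one-sided derivatives and jumps in $x$. A test on derivatives alone cannot handle jumps: the map $x\mapsto\lfloor x\rfloor$ has right derivative zero everywhere and fixes every integer. Kinks are allowed by Assumption~\ref{f:asm} if each state is a kink with probability zero. We claim no converse result for other kinks.
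\red
\end{secrem}

\section{Incremental Stability Conditions}\label{ISC:sec}
\subsection{Accuracy of Riemannian Metrics}
The first main result, proved in Appendix~\ref{main:app}, bounds the conservativeness of Definition~\ref{metric:def}.

\begin{secthm}\label{main:thm}
For every $1\le p<\infty$, the system~\eqref{sys} satisfies
\begin{align}
\lambda_p\le\mu_p\le\min\{n,\nu\}^{|1/2-1/p|}\,\lambda_p. \label{main}
\end{align}
\red
\end{secthm}

The factor equals one in three cases.

\begin{seccor}\label{iff:cor}
Let $1\le p<\infty$, and suppose that $p=2$, $n=1$, or $\nu=1$. Then the system~\eqref{sys} is UIES in the $p$th moment if and only if it has a $p$-contraction metric with rate less than one. For $p=2$, the metric can be chosen in the form \eqref{KHform}. Thus, for every continuous $\hat P$, the feasibility of \eqref{KH1} and \eqref{KH2} is equivalent to UIES in the second moment with respect to $d$.
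\red
\end{seccor}

For $p\ne2$, the condition \eqref{con} is not quadratic in $v$. When $\nu=1$, it can be replaced without loss by matrix inequalities containing a scalar multiplier.

\begin{secthm}\label{LMI:thm}
Let $1\le p<\infty$ and $\nu=1$. Then statements 1) and 2) below are equivalent. If $p\le2$, they are also equivalent to 3).
\begin{enumerate}
\item The system~\eqref{sys} is UIES in the $p$th moment.
\item There are $\lambda\in(0,1)$, a Borel $P$ satisfying \eqref{bd}, and a Borel $g(z,\eta)\ge0$ such that, for all $z$ and $\eta$,
\begin{align}
A^\top P(z^+)A\preceq g^2P(z),\quad \bE_z[g^p]\le\lambda^p. \label{path}
\end{align}
\item There are $\lambda\in(0,1)$, a Borel $P$ satisfying \eqref{bd}, and a Borel $\rho(z,\eta)>0$ such that, for all $z$, we have $\bE_z[\rho]=1$ and
\begin{align}
\bE_z\big[\rho^{1-2/p}A^\top P(z^+)A\big]\preceq\lambda^2P(z). \label{weight}
\end{align}
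\red
\end{enumerate}
\end{secthm}

The condition \eqref{KH2} is \eqref{weight} with $\rho\equiv1$. For injective systems, the first moment condition of \cite{KH:21} therefore becomes necessary and sufficient once we insert the weight $1/\rho$ and allow $P$ to be any Borel function of $(k,x,h)$.

\subsection{Optimality of the Bound}
The second main result, proved in Appendix~\ref{sharp:app}, shows that the loss in \eqref{main} occurs already for smooth time-invariant systems with finitely many i.i.d. modes.

\begin{secthm}\label{sharp:thm}
Let $1\le p<\infty$, $2\le M\le n$, and $\hat P=I$. Set $q:=M$ if $p\le2$, and let $q$ be the least power of two with $q\ge M$ if $p>2$. For all $\lambda,\varepsilon>0$, there are globally Lipschitz $C^\infty$ maps $f(\cdot,i):\bR^n\to\bR^n$, $i=1,\dots,M$, each at most $q$-to-one, with the following property. If $\xi$ is i.i.d. and uniform on $\{1,\dots,M\}$, then $x_{k+1}=f(x_k,\xi_k)$ satisfies
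\begin{align*}
\lambda_p\le\lambda+\varepsilon,\qquad \mu_p\ge M^{|1/2-1/p|}\lambda.
\end{align*}
\red
\end{secthm}

For $N\in\{1,2,\dots,\infty\}$, let $W_p(n,N)$ be the supremum of $\mu_p/\lambda_p$ over all reference metrics and all systems on $\bR^n$ with $\nu\le N$ and $0<\lambda_p<\infty$.

\begin{seccor}\label{sharp:cor}
Let $1\le p<\infty$.
\begin{enumerate}
\item We have $W_p(n,N)=\min\{n,N\}^\alpha$ if $p\le2$, if $\min\{n,N\}$ is a power of two, or if $N\ge2n$. In all cases, $2^{-\alpha}\le W_p(n,N)/\min\{n,N\}^\alpha\le1$.
\item If $p\ne2$ and $n\ge2$, there is a smooth system with two i.i.d. modes, each at most two-to-one, that is UIES in the $p$th moment for $\hat P=I$ and has $\mu_p>1$.
\red
\end{enumerate}
\end{seccor}

\section{Applications}\label{App:sec}
\subsection{Markov and Independent Processes}
In general, a $p$-contraction metric depends on the whole history. For Markov processes, finite memory is enough to achieve the bound \eqref{main}.

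\begin{seccor}\label{Markov:cor}
Let $1\le p<\infty$. Suppose that $\Xi_k$ consists of all histories with entries in a fixed Borel set, and that $\Pi_k(\cdot|h)$ depends on $h$ only through $\xi_{k-1}$. For every $\lambda>\min\{n,\nu\}^\alpha\lambda_p$, there are an integer $T\ge1$ and a $p$-contraction metric with rate $\lambda$ that depends only on $(k,x,\xi_{k-T},\dots,\xi_{k-1})$. It is $T$-periodic in $k$ if $f_k$ and $\Pi_k$ do not depend on $k$. If $\lambda>n^\alpha\lambda_p$, one can take $T=1$; if, in addition, $\Pi_k$ does not depend on $h$, the metric can be chosen independent of $h$.
\red
\end{seccor}

\subsection{Finite-mode Markov Chains}
Let $\xi$ be a homogeneous Markov chain on $\cM=\{1,\dots,M\}$, where $\pi_{j,i}$ is the probability of moving from $i$ to $j$. Let $f_k=f$ and $A_j(x):=\partial f(x,j)/\partial x$. For a word $w=(w_1,\dots,w_T)\in\cM^T$, put $wj:=(w_2,\dots,w_T,j)$.

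\begin{seccor}\label{chain:cor}
Suppose that every $f(\cdot,j)$ is injective and of class $C^1$. The system is UIES in the first moment if and only if there are $T\ge1$, $c_1,c_2>0$, $\lambda\in(0,1)$, and Borel functions $P_{k,w}(x)\succ0$ and $\omega_{k,w,j}(x)>0$, both $T$-periodic in $k$, such that
\begin{align*}
&c_1^2\hat P(x)\preceq P_{k,w}(x)\preceq c_2^2\hat P(x),\quad \sum_j\omega_{k,w,j}(x)=1,\\
&\sum_j\frac{\pi_{j,w_T}^2}{\omega_{k,w,j}(x)}A_j^\top(x) P_{k+1,wj}(f(x,j))A_j(x)\\
&\hspace{50mm}\preceq\lambda^2P_{k,w}(x)
\end{align*}
for all $k$, $w$, and $x$. The sums run over all $j$ with $\pi_{j,w_T}>0$.
\red
\end{seccor}

Choosing $T=1$ and $\omega_{k,w,j}=\pi_{j,w_T}$ gives the second moment inequality of \cite[Corollary~5.12]{KH:21}.

\section{Examples}\label{Ex:sec}
\subsection{First Moment Stability Certified with Memory}
Let $\xi_k=(a_k,i_k)$ be i.i.d. and uniform on $\{1,2\}^2$, let $\sqrt2\le c<2$, and consider
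\begin{align*}
x_{k+1}=c\sin\big(x_k^{(i_k)}\big)e_{a_k}\in\bR^2.
\end{align*}
At the equilibrium $x=0$, we have $\bE|Av|^2=c^2|v|^2/2$. By Lemma~\ref{var:lem} below, $\lambda_2\ge1$ for every $\hat P$. Hence \eqref{KH1} and \eqref{KH2} are infeasible.

Now take $\hat P=I$ and $\delta\in(0,1)$. Let $P(z)$ be diagonal, with the entry $1/(1-\delta)$ in position $a_{k-1}$ and $1/\delta$ in the other position. The Cauchy--Schwarz inequality gives $\|v\|_{\ell^1}\le|v|_{P(z)}$, and therefore
\begin{align*}
\bE_z|Av|_{P(z^+)}\le\frac{c\,\|v\|_{\ell^1}}{2\sqrt{1-\delta}}\le\frac{c}{2\sqrt{1-\delta}}|v|_{P(z)}.
\end{align*}
For small $\delta$, this proves UIES in the first moment.

Memory is needed here, although the process is i.i.d. Suppose that a $1$-contraction metric with rate $\lambda$ does not depend on $h$. Let $P_k$ be its value at $x=0$, and put $g_k:=((P_k)_{11}(P_k)_{22})^{1/4}$. Take $v^{(i)}=\pm(P_k)_{ii}^{-1/2}$, with signs such that $|v|_{P_k}\le\sqrt2$. Then \eqref{con} and the arithmetic--geometric mean inequality give $c\,g_{k+1}/g_k\le\sqrt2\lambda$. Since $c_1\le g_k\le c_2$, it follows that $\lambda\ge c/\sqrt2\ge1$.

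\subsection{Moments of Order Less Than One}
Theorem~\ref{main:thm} does not extend to any $p\in(0,1)$. Consider the injective scalar system
\begin{align*}
x_{k+1}=x_k+\tfrac12\sin(x_k+\xi_k),
\end{align*}
where $\xi$ is i.i.d. and uniform on $[0,2\pi]$, and let $\hat P=1$. The derivative $A$ is positive and nonconstant, it has mean one, and its law does not depend on $x$. By strict concavity, $\bE[A^p]<1$, so $\mu_p<1$. However, two solutions starting $2\pi$ apart remain $2\pi$ apart, so $\lambda_p\ge1$.

\section{Conclusion}\label{Con:sec}
Under Assumption~\ref{f:asm} and for $1\le p<\infty$, Riemannian contraction metrics determine the $p$th moment rate up to the factor $\min\{n,\nu\}^{|1/2-1/p|}$. They characterize UIES in the second moment for every continuous reference metric, and in each of these moments for injective systems. They can fail for every $p\ne2$ as soon as $n\ge2$ and the modes are two-to-one. For $p>2$, the values of $W_p(n,N)$ not given by Corollary~\ref{sharp:cor} are determined only within a factor $2^\alpha<\sqrt2$. The metrics constructed here are Borel, and we have not studied when they can be chosen smooth.

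\appendices
\section{Proof of Theorem~\ref{main:thm}}\label{main:app}
We first pass to the variational system. The argument is the usual one; see \cite{KH:21} and, in continuous time, \cite{KLS:26,Wu:26}.

\begin{seclem}\label{var:lem}
Let $1\le p<\infty$ and $K,\lambda>0$. Then \eqref{UIES} holds for all initial conditions if and only if
\begin{align}
\bE_z\big[|\Phi_jv|^p_{\hat P(x_{k+j})}\big]\le K^p\lambda^{pj}|v|^p_{\hat P(x)} \label{var}
\end{align}
for all $z=(k,x,h)\in\cZ$, $v\in\bR^n$, and $j\ge0$.
\red
\end{seclem}

\begin{IEEEproof}
Fix $k$, $h$, and $j$, and let $\phi$ be the random map $x_k\mapsto x_{k+j}$. It is locally Lipschitz. For each $x$, Assumption~\ref{f:asm} at $z_0,\dots,z_{j-1}$ and the chain rule show that $\phi$ is almost surely differentiable at $x$, with derivative $\Phi_j=\Phi_j(x)$.

Suppose that \eqref{UIES} holds. By continuity of $\hat P$, we have $d(y,y+w)=|w|_{\hat P(y)}+o(|w|)$ for each $y$. Hence, as $t\downarrow0$, the quotient $d(\phi(x),\phi(x+tv))/t$ tends almost surely to $|\Phi_jv|_{\hat P(\phi(x))}$, and $d(x,x+tv)/t$ tends to $|v|_{\hat P(x)}$. Fatou's lemma gives \eqref{var}.

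Conversely, let $\gamma$ be a Lipschitz path from $x'$ to $x''$. Then $\phi\circ\gamma$ is Lipschitz. By Fubini's theorem, almost surely its derivative is $\Phi_j(\gamma(t))\dot\gamma(t)$ for almost every $t$. Thus
\begin{align*}
d(\phi(x'),\phi(x''))\le\int_0^1|\Phi_j(\gamma(t))\dot\gamma(t)|_{\hat P(\phi(\gamma(t)))}dt.
\end{align*}
By Minkowski's integral inequality and \eqref{var}, the $L^p$ norm of the right-hand side is at most $K\lambda^j$ times the length of $\gamma$. The infimum over $\gamma$ gives \eqref{UIES}.
\end{IEEEproof}

We use three published results.

(F1) If a norm $V$ on $\bR^n$ is isometric to a subspace of an $L^p$ space, $1\le p<\infty$, then there is $P\succ0$ with $V(v)\le|v|_P\le n^\alpha V(v)$ for all $v$ \cite{Lewis:78}. For $p=1$, this is a case of John's theorem \cite{John:48}.

(F2) A Borel subset of a product of two standard Borel spaces whose sections are countable is a countable disjoint union of graphs of Borel maps with Borel domains. This is the Lusin--Novikov theorem \cite[Theorem~18.10]{Kechris:95}. Consequently, summing a Borel function over finite sections gives a Borel function.

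(F3) For $r>1$, $X\succ0$, and $Y\succeq0$, define the weighted geometric mean
\begin{align*}
X\#Y:=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/r}X^{1/2}.
\end{align*}
It is continuous, monotone in each argument, concave in $Y$, and commutes with congruence by invertible matrices \cite{KA:80}. Also, $(aX)\#(bY)=a^{1-1/r}b^{1/r}(X\#Y)$ for $a,b>0$. For every square matrix $B$, it follows that
\begin{align}
&B^\top X'B\preceq X,\quad B^\top Y'B\preceq Y\nonumber\\
&\qquad\Longrightarrow\quad B^\top(X'\#Y')B\preceq X\#Y. \label{heinz}
\end{align}
Indeed, this is immediate for invertible $B$. In general, replace $X,Y$ by $X+\varepsilon I,Y+\varepsilon I$, approximate $B$ by invertible matrices, and let $\varepsilon\downarrow0$.

The proof below builds one metric forward in time, by merging ellipsoids over preimages, and another backward in time, as a weighted Gramian. The scalar weights linking the two are a dynamic form of the change of density used in the theory of $L^p$ spaces \cite{Lewis:78,JS:01}.

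\begin{IEEEproof}[Proof of Theorem~\ref{main:thm}]
(Step 1)
Let $P$ be a $p$-contraction metric with rate $\lambda$. Iterating \eqref{con} with the Markov property gives $\bE_z[|\Phi_jv|^p_{P(z_j)}]\le\lambda^{pj}|v|^p_{P(z)}$. By \eqref{bd}, the estimate \eqref{var} holds with $K=c_2/c_1$. Hence $\lambda_p\le\mu_p$.

(Step 2)
For the upper bound, we may assume $\lambda_p<\infty$. Fix $\lambda>\lambda_p$, and put
\begin{align*}
B(z,\eta)&:=\lambda^{-1}\hat P(x^+)^{1/2}A(z,\eta)\hat P(x)^{-1/2},\\
\Psi_0&:=I,\qquad\Psi_{j+1}:=B(z_j,\xi_{k+j})\Psi_j.
\end{align*}
Call a Borel map $X:\cZ\to\bS_{\succ0}^{n\times n}$ \emph{uniform} if $X$ and $X^{-1}$ are bounded. If a uniform $X$ satisfies
\begin{align}
\bE_z\big[|Bv|^p_{X(z^+)}\big]\le\chi^p|v|^p_{X(z)}\quad\text{for all }z,v, \label{goal}
\end{align}
then $\hat P^{1/2}X\hat P^{1/2}$ is a $p$-contraction metric with rate $\chi\lambda$. It thus suffices to achieve \eqref{goal} with $\chi$ arbitrarily close to $n^\alpha$ and, if $\nu<\infty$, with $\chi$ arbitrarily close to $\nu^\alpha$.

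Apply Lemma~\ref{var:lem} with a rate in $(\lambda_p,\lambda)$, and use $\|\Psi_j\|\le\sum_i|\Psi_je_i|$. This shows that $\bE_z\|\Psi_j\|^p$ decays geometrically, uniformly in $z$. Hence there is $C\ge1$ such that, for all $z$,
\begin{align}
\sum_{j\ge0}\bE_z\|\Psi_j\|^p\le C^r,\quad\sum_{j\ge0}(\bE_z\|\Psi_j\|^p)^{1/r}\le C. \label{sum}
\end{align}
For $G\succeq0$, define
\begin{align*}
U(z,G):=\Big(\sum_{j\ge0}\bE_z\big[(\tr\Psi_jG\Psi_j^\top)^r\big]\Big)^{1/r}.
\end{align*}
This function is jointly Borel and positively homogeneous of degree one in $G$. By \eqref{sum} and the Markov property,
\begin{align}
&\tr G\le U(z,G)\le C\tr G, \label{Ubd}\\
&U(z,G)^r=(\tr G)^r+\bE_z\big[U(z^+,BGB^\top)^r\big]. \label{Ubell}
\end{align}
Put $\beta:=\max\{1,1/r\}$. Then $U(z,\cdot)^{1/\beta}$ is subadditive. This follows from Minkowski's inequality if $r\ge1$, and from $(a+b)^r\le a^r+b^r$ if $r<1$.

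(Step 3)
We prove the bound involving $n$. Let
\begin{align*}
V(z,v):=U(z,vv^\top)^{1/2}=\Big(\sum_{j\ge0}\bE_z|\Psi_jv|^p\Big)^{1/p}.
\end{align*}
For a standard Gaussian vector $\zeta$, the number $\bE|\zeta^\top w|^p$ is a fixed positive multiple of $|w|^p$. Hence the norm $V(z,\cdot)$ is isometric to a subspace of an $L^p$ space. Fix $\varepsilon>0$ and enumerate the positive definite matrices with rational entries. By (F1), scaling, and a small perturbation, one of them satisfies
\begin{align*}
V(z,v)\le|v|_X\le(1+\varepsilon)n^\alpha V(z,v)\quad\text{for all }v.
\end{align*}
Let $X(z)$ be the first such matrix. It is Borel in $z$, because it suffices to test rational $v$, and it is uniform by \eqref{Ubd}. By \eqref{Ubell}, $\bE_z[V(z^+,Bv)^p]\le V(z,v)^p$. Hence \eqref{goal} holds with $\chi=(1+\varepsilon)n^\alpha$.

(Step 4)
From now on, let $\nu<\infty$ and fix $\kappa>\nu^\beta$. In this step, we construct a uniform $S$ and a Borel $s(z,\eta)>0$ such that
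\begin{align}
B^\top S(z^+)B\preceq\kappa\, s\,S(z),\qquad\bE_z[s^r]=1 \label{fwd}
\end{align}
for all $z$ and $\eta$.

Since $(N_0+\dots+N_T)^{1/T}\to\nu$, there is $T\ge1$ with
\begin{align}
nC(N_0+\dots+N_T)^\beta\le\kappa^T. \label{T}
\end{align}
Let $H:=I/(nC)$, so that $U(z,H)\le1$. Starting from $G_0(z):=H$, define for $i=0,\dots,T-1$
\begin{align*}
s_i(z,\eta)^r&:=\frac{(\tr G_i(z))^r+U(z^+,BG_i(z)B^\top)^r}{U(z,G_i(z))^r},\\
G_{i+1}(z')&:=H+\sum_{z:\,z\to z'}\frac{B(z,\eta)G_i(z)B(z,\eta)^\top}{s_i(z,\eta)}.
\end{align*}
In the second line, $\eta$ is the last entry of the history in $z'$, and the sum has at most $N_1$ terms. By induction and (F2), these functions are Borel, $G_i\succeq H$, and $s_i>0$. By \eqref{Ubell}, $\bE_z[s_i^r]=1$.

The definition of $s_i$ and homogeneity give
\begin{align*}
U(z^+,BG_i(z)B^\top/s_i)\le U(z,G_i(z)).
\end{align*}
By subadditivity,
\begin{align*}
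U(z',G_{i+1}(z'))^{1/\beta}\le1+\sum_{z:\,z\to z'}U(z,G_i(z))^{1/\beta}.
\end{align*}
Since $N_{l+1}(z')=\sum_{z:\,z\to z'}N_l(z)$, induction yields
\begin{align*}
U(z,G_i(z))^{1/\beta}\le N_0(z)+\dots+N_i(z).
\end{align*}
Combining this with \eqref{Ubd} and \eqref{T}, we obtain
\begin{align}
H\preceq G_i(z)\preceq\kappa^TH,\qquad 0\le i\le T. \label{Gbd}
\end{align}

For $z=(k,x,h)$, let $i\in\{0,\dots,T-1\}$ be the residue of $k$ modulo $T$. Set $G(z):=\kappa^{-i}G_i(z)$ and $s(z,\eta):=s_i(z,\eta)$. Then $\kappa^{-T}H\preceq G\preceq\kappa^TH$, and
\begin{align*}
BG(z)B^\top\preceq\kappa^{-i}s\,G_{i+1}(z^+)\preceq\kappa\,s\,G(z^+).
\end{align*}
The last relation is an equality if $i<T-1$. If $i=T-1$, it follows from \eqref{Gbd} and $G(z^+)=H$. Thus $\|G(z^+)^{-1/2}BG(z)^{1/2}\|^2\le\kappa s$, which gives \eqref{fwd} for $S:=G^{-1}$.

Let $\sigma_j:=\prod_{l=0}^{j-1}s(z_l,\xi_{k+l})$, with $\sigma_0:=1$. Iterating \eqref{fwd} gives
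\begin{align}
\|\Psi_j\|^2\le\kappa^{2T+j}\sigma_j,\qquad\bE_z[\sigma_j^r]=1. \label{sigma}
\end{align}

(Step 5)
Set $\theta:=\kappa^{1-r}$ if $r\le1$, and $\theta:=1$ if $r>1$. Define
\begin{align*}
R(z):=\sum_{j\ge0}\theta^{-j}\,\bE_z\big[\sigma_j^{r-1}\Psi_j^\top\Psi_j\big]\succeq I.
\end{align*}
If $r\le1$, then \eqref{sigma} gives
\begin{align*}
\sigma_j^{r-1}\|\Psi_j\|^2&=\big(\|\Psi_j\|^2/\sigma_j\big)^{1-r}\|\Psi_j\|^p\le\theta^{2T+j}\|\Psi_j\|^p.
\end{align*}
If $r>1$, then H\"older's inequality and \eqref{sigma} give
\begin{align*}
\bE_z\big[\sigma_j^{r-1}\|\Psi_j\|^2\big]\le(\bE_z\|\Psi_j\|^p)^{1/r}.
\end{align*}
In both cases, \eqref{sum} shows that $R$ is uniform. By the Markov property,
\begin{align}
\bE_z\big[s^{r-1}B^\top R(z^+)B\big]=\theta(R(z)-I)\preceq\theta R(z). \label{bwd}
\end{align}

(Step 6)
Let $p\le2$. For a random variable $Z\ge0$ and a weight $\rho>0$ with $\bE[\rho]=1$, Jensen's inequality for the probability measure with density $\rho$ gives
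\begin{align}
\bE[Z^r]=\bE\big[\rho\,(\rho^{-1/r}Z)^r\big]\le\big(\bE[\rho^{1-1/r}Z]\big)^r. \label{jensen}
\end{align}
Take $\rho=s^r$ and $Z=|Bv|^2_{R(z^+)}$. By \eqref{bwd}, the map $X=R$ satisfies \eqref{goal} with $\chi=\kappa^{(1-r)/2}$. As $\kappa\downarrow\nu^{1/r}$, this tends to $\nu^{1/p-1/2}=\nu^\alpha$.

(Step 7)
Let $p>2$, and put $X(z):=S(z)\#R(z)$. It is uniform by monotonicity. Fix $z$ and $v\ne0$, and let
\begin{align*}
Y:=s^{r-1}B^\top R(z^+)B.
\end{align*}
Then $\bE_z[Y]\preceq R(z)$ by \eqref{bwd}. From \eqref{heinz} and \eqref{fwd},
\begin{align}
B^\top X(z^+)B&\preceq(\kappa sS(z))\#(s^{1-r}Y)\nonumber\\
&=\kappa^{1-1/r}\,(S(z)\#Y), \label{cancel}
\end{align}
because the powers of $s$ cancel.

Consider $F(W):=(v^\top(S(z)\#W)v)^r$ for $W\succeq0$. It is continuous, monotone, and homogeneous of degree one. We claim that it is concave. Let $W_1,W_2\succ0$ and $a_i:=F(W_i)>0$. The concave function $F^{1/r}$ equals one at $W_1/a_1$ and $W_2/a_2$. It is therefore at least one at their convex combination $(W_1+W_2)/(a_1+a_2)$. Thus $F(W_1+W_2)\ge F(W_1)+F(W_2)$, and the claim follows by homogeneity and continuity.

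Now \eqref{cancel} and Jensen's inequality give
\begin{align*}
\bE_z\big[|Bv|^p_{X(z^+)}\big]&\le\kappa^{r-1}\bE_z[F(Y)]\\
&\le\kappa^{r-1}F(R(z))=\kappa^{r-1}|v|^p_{X(z)}.
\end{align*}
This is \eqref{goal} with $\chi=\kappa^{1/2-1/p}$, which tends to $\nu^\alpha$ as $\kappa\downarrow\nu$. Letting $\lambda\downarrow\lambda_p$ completes the proof.
\end{IEEEproof}

\section{Proofs of the Stability Conditions}\label{cor:app}
We keep the notation of Appendix~\ref{main:app}.

\begin{IEEEproof}[Proof of Corollary~\ref{iff:cor}]
In each of the three cases, \eqref{main} gives $\mu_p=\lambda_p$. For $p=2$ and $\lambda_2<\lambda<1$, let
\begin{align*}
Q:=\sum_{j\ge0}\lambda^{-2j}\Phi_j^\top\hat P(x_{k+j})\Phi_j,
\end{align*}
with $Q:=0$ where the series diverges. This is the series of \cite{KH:21} with $\hat P$ inserted, and it is a function of $k$, $x$, and $\xi_k,\xi_{k+1},\dots$. By Lemma~\ref{var:lem}, the series converges almost surely and $P(z):=\bE_z[Q]$ satisfies \eqref{bd}. The Markov property gives $\bE_z[A^\top P(z^+)A]=\lambda^2(P(z)-\hat P(x))$, which implies \eqref{KH2}.
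\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{LMI:thm}]
Clearly, \eqref{path} implies \eqref{con}. For $p\le2$, \eqref{weight} implies \eqref{con} by \eqref{jensen}. Hence each of 2) and 3) implies 1).

Conversely, let $\lambda_p<\lambda<1$. Since $\nu=1$, we can choose $\kappa>1$ in Step 4 with $\lambda\sqrt\kappa<1$. By \eqref{fwd}, statement 2) holds with $P=\hat P^{1/2}S\hat P^{1/2}$, $g=\lambda\sqrt{\kappa s}$, and rate $\lambda\sqrt\kappa$. For $p\le2$, \eqref{bwd} gives 3) with $P=\hat P^{1/2}R\hat P^{1/2}$, $\rho=s^r$, and rate $\lambda\sqrt\theta<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollaries~\ref{Markov:cor} and~\ref{chain:cor}]
Under the assumptions, $U(z,\cdot)$ depends only on $(k,x,\xi_{k-1})$, and only on $(k,x)$ if $\Pi_k$ does not depend on $h$. The metric of Step 3 inherits this property. In Step 4, induction shows that $G_i(z)$ and $s_i(z,\eta)$ involve at most the last $i+1$ entries of $h$. Hence $S$ and $s$ involve at most the last $T$ entries. The same holds for $R$, since the law of the future parameters depends only on $k$ and $\xi_{k-1}$, and therefore also for $S\#R$. If $f_k$ and $\Pi_k$ are time-invariant, $k$ enters these constructions only through its residue modulo $T$. This proves Corollary~\ref{Markov:cor}.

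Corollary~\ref{chain:cor} is statement 3) of Theorem~\ref{LMI:thm} for $p=1$, written in terms of $\omega_{k,w,j}=\pi_{j,w_T}\rho$. The functions $P$ and $\rho$ constructed in its proof have the required form by the preceding paragraph.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{sharp:thm} and Corollary~\ref{sharp:cor}}\label{sharp:app}
The system constructed below has an infinite tree of merging trajectories. Its Jacobians on the tree have rank one, and their range is selected by the branch and not by the parameter. Rank-one matrices of a similar kind are familiar from lower bounds for common quadratic Lyapunov functions; cf.~\cite{AS:98}.

\begin{IEEEproof}[Proof of Theorem~\ref{sharp:thm}]
(Step 1)
Identify $\bR^M$ with $\bR^M\times\{0\}\subset\bR^n$, and put $c:=M^{1/p}\lambda$. We choose $u_1,\dots,u_q\in\bR^M$ as follows. If $p\le2$, let $u_a:=ce_a$. If $p>2$, take the first $M$ rows of a Sylvester--Hadamard matrix of order $q$, and let $u_a$ be $\lambda$ times the $a$th column. Orthogonality of the rows gives
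\begin{align}
\frac1q\sum_{a=1}^qu_au_a^\top=\lambda^2I\quad\text{on }\bR^M\qquad(p>2). \label{frame}
\end{align}
In both cases, $\|u_a\|_{\ell^p}=c$, and the $u_a$ are pairwise nonparallel. For $p>2$, the latter holds because two columns of the full matrix agree in exactly $q/2$ entries and differ in exactly $q/2$ entries, while $M>q/2$.

(Step 2)
We construct an integer $L\ge1$ and a $C^\infty$ curve $\gamma:\bR\to\bR^n$ that is at most $q$-to-one, has nonvanishing derivative, and satisfies
\begin{align}
&\gamma(t+qL)=\gamma(t)+\one,\qquad\|\dot\gamma(t)\|_{\ell^p}\le c, \label{curve1}\\
&\gamma(aL)=0,\quad\dot\gamma(aL)=u_a,\qquad a=1,\dots,q. \label{curve2}
\end{align}
In the cylinder $\bR^n/\bZ\one$, take a small closed ball centered at $0$ and its oriented diameters in the directions $u_1,\dots,u_q$. They meet only at $0$. Since $n\ge2$, we can join them in cyclic order, by arcs outside the ball, into a smooth closed immersed curve. We let the first $q-1$ arcs stay in a slightly larger ball and the last arc wind once around the cylinder. By general position, the arcs can be chosen so that they cover no point more than twice. As $q\ge2$, the closed curve is at most $q$-to-one, and so is its lift to $\bR^n$. The lift runs through the $q$ diameters at $0$, then through their translates at $\one$, and so on.

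The curve is straight near each passage through $0$. We can therefore traverse it smoothly and periodically, with velocity $u_a$ near the $a$th passage and with positive $\ell^p$ speed at most $c$ everywhere. By slowing down on the joining arcs, we make all times between consecutive passages equal to one large integer $L$. After a time shift, \eqref{curve1} and \eqref{curve2} hold.

(Step 3)
We thicken $\gamma$ without increasing its multiplicity. Let $\tau:=\dot\gamma/|\dot\gamma|$. Solve $\dot E=-\tau\dot\tau^\top E$, where the columns of $E(0)\in\bR^{n\times(n-1)}$ form an orthonormal basis of $\tau(0)^\perp$. Then the columns of $E(t)$ form an orthonormal basis of $\tau(t)^\perp$ for all $t$, and $\dot E$ is bounded. Put
\begin{align*}
\Gamma(t,y):=\gamma(t)+E(t)y.
\end{align*}
We claim that $\Gamma$ is at most $q$-to-one on $\bR\times\{|y|\le\delta_1\}$ for some $\delta_1>0$.

Suppose that $\Gamma(t,y)=\Gamma(t',y')=w$ for two distinct points with $|y|,|y'|\le\delta_0$. Then $t\ne t'$, and both are zeros of the function $\dot\gamma^\top(\gamma-w)$. Its derivative is $|\dot\gamma|^2+\ddot\gamma^\top(\gamma-w)$. Since $\dot\gamma$ is periodic and nonzero, we can fix $\delta_0>0$, independently of $t$, so that this derivative is positive on $[t-\delta_0,t+\delta_0]$. Hence $|t-t'|>\delta_0$.

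If the claim were false, then for arbitrarily small $\delta_1$ there would be $q+1$ times, separated by at least $\delta_0$, whose images under $\gamma$ lie within $2\delta_1$ of each other. Shift them by a common multiple of $qL$ so that one lies in $[0,qL]$. By \eqref{curve1}, all of them then lie in a fixed bounded interval. A subsequential limit as $\delta_1\to0$ gives $q+1$ distinct times with the same image under $\gamma$. This contradiction proves the claim.

(Step 4)
For $i=1,\dots,M$ and small $\delta>0$, define
\begin{align*}
\psi_i(x)&:=\big(\arctan((x^{(l)}-x^{(i)})^3)\big)_{l\ne i}\in\bR^{n-1},\\
f(x,i)&:=\Gamma\big(x^{(i)},\delta\psi_i(x)\big).
\end{align*}
The map $x\mapsto(x^{(i)},\psi_i(x))$ is injective. Both $\psi_i$ and its Jacobian are bounded, and both vanish on the line $\bR\one$. For small $\delta$, each $f(\cdot,i)$ is thus smooth, globally Lipschitz, and at most $q$-to-one. Moreover,
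\begin{align}
A(x,i)=\dot\gamma(x^{(i)})e_i^\top+O(\delta) \label{Jac}
\end{align}
uniformly in $x$, and the error term is zero on $\bR\one$. By \eqref{curve1}, Minkowski's inequality, and $cM^{-1/p}=\lambda$,
\begin{align*}
\Big(\frac1M\sum_{i=1}^M\|A(x,i)v\|_{\ell^p}^p\Big)^{1/p}\le(\lambda+O(\delta))\|v\|_{\ell^p}.
\end{align*}
Iteration, equivalence of norms, and Lemma~\ref{var:lem} give $\lambda_p\le\lambda+\varepsilon$ for small $\delta$.

(Step 5)
Let $P$ be any $p$-contraction metric for this system, with rate $\mu$. By \eqref{curve1}--\eqref{Jac}, for all $l\in\bZ$, $a\in\{1,\dots,q\}$, and $i\in\{1,\dots,M\}$, the point $x=L(ql+a)\one$ satisfies
\begin{align}
f(x,i)=l\one,\qquad A(x,i)=u_ae_i^\top. \label{tree}
\end{align}
Fix a horizon $J$ and a history $h\in\Xi_0$. Let $a_0,\dots,a_{J-1}$ be i.i.d., uniform on $\{1,\dots,q\}$, and independent of $\xi_0,\dots,\xi_{J-1}$. Define integers backward in time by
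\begin{align*}
l_J:=0,\qquad l_j:=L(ql_{j+1}+a_j).
\end{align*}
By \eqref{tree}, $(l_j\one)_{0\le j\le J}$ is a trajectory for every parameter sequence. Let $P_j$ be the upper left $M\times M$ block of
\begin{align*}
P\big(j,\,l_j\one,\,(h,\xi_0,\dots,\xi_{j-1})\big).
\end{align*}
The key point is that $P_{j+1}$ is a function of $a_{j+1},\dots,a_{J-1}$ and $\xi_0,\dots,\xi_j$. It is therefore independent of $a_j$.

Fix $j<J$, and let $b_i$ be the value of $u_{a_j}^\top P_{j+1}u_{a_j}$ when $\xi_j$ is set to $i$. By \eqref{con} and \eqref{tree}, every realization satisfies
\begin{align}
\frac1M\sum_{i=1}^M|v^{(i)}|^p\,b_i^r\le\mu^p(v^\top P_jv)^r,\quad\forall v\in\bR^M. \label{node}
\end{align}

(Step 6)
Let $p>2$. Taking $v=e_i$ in \eqref{node} gives $b_i\le M^{2/p}\mu^2(P_j)_{ii}$. We average over $i$ and take expectations. By independence and \eqref{frame},
\begin{align*}
\lambda^2\bE[\tr P_{j+1}]=\bE[u_{a_j}^\top P_{j+1}u_{a_j}]\le M^{2/p-1}\mu^2\,\bE[\tr P_j].
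\end{align*}
Iterating and using \eqref{bd}, we get $c_1^2\le(M^{2/p-1}\mu^2/\lambda^2)^Jc_2^2$. Since $J$ is arbitrary, $\mu\ge M^{1/2-1/p}\lambda$.

(Step 7)
Let $p\le2$, and put $\Lambda(X):=M^{-1}\sum_{i=1}^M\log X_{ii}$. Consider the vectors with $v^{(i)}=\pm(P_j)_{ii}^{-1/2}$. The average of $v^\top P_jv$ over all signs is $M$, so one choice has $v^\top P_jv\le M$. For this choice, \eqref{node} and concavity of the logarithm give
\begin{align*}
\frac1M\sum_{i=1}^M\log b_i\le\Lambda(P_j)+\log(M\mu^2).
\end{align*}
Since $u_a=ce_a$ and $a_j$ is independent of $P_{j+1}$, the left-hand side has expectation $\log c^2+\bE[\Lambda(P_{j+1})]$. Summing over $j$ and using \eqref{bd}, we get
\begin{align*}
J\log\frac{c^2}{M\mu^2}\le\log\frac{c_2^2}{c_1^2}.
\end{align*}
Since $J$ is arbitrary, $\mu\ge cM^{-1/2}=M^{1/p-1/2}\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{sharp:cor}]
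Theorem~\ref{main:thm} gives $1\le W_p(n,N)\le\min\{n,N\}^\alpha$, which settles the case $\min\{n,N\}=1$. It also shows that the systems of Theorem~\ref{sharp:thm} have $\lambda_p>0$. Letting $\varepsilon\downarrow0$ there gives $W_p(n,N)\ge M^\alpha$ whenever $2\le M\le n$ and $q\le N$. In each of the three cases listed in 1), the choice $M=\min\{n,N\}$ is allowed. In general, let $M$ be the largest power of two not exceeding $\min\{n,N\}$. For 2), take $M=q=2$ and $2^{-\alpha}<\lambda<\lambda+\varepsilon<1$.
\end{IEEEproof}

\end{document}
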